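# Convergence orders of finite element safety factors for associated Mohr–Coulomb slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety factors computed by the *shear strength reduction* and *limit load* methods depend strongly on the finite element mesh. We quantify this dependence for exactly integrated Lagrange elements of degree $k$ on shape-regular meshes and the associated Mohr–Coulomb model with positive cohesion and friction. The slope lies under a piecewise affine graph over an interval or a rectangle. It has a fixed bottom and roller or periodic sides, and it carries volume forces. We prove that the computed factors converge to the exact ones, also for layered soils. For Lipschitz data, a state that is stable on a mesh of size $h$ becomes truly stable when the reduction factor and the load factor are lowered by $O(h^r)$. Here $r=k/(k+1)$ in general, and $r=2k/(2k+1)$ in plane strain with $k\ge4$. Hence, for almost every load factor, a finite positive safety factor is computed with the error $O(h^r)$. No regularity of the stress or of the failure mechanism is assumed. Lower bounds show that these orders are sharp for $k=1,2$ in 2D and 3D, and for $k\ge4$ in 2D.

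## 1. Introduction

The *factor of safety* (FoS) of a slope is commonly obtained from an elasto-plastic (EP) finite element model. The *limit load* (LL) method multiplies the load by a factor $t$. The *shear strength reduction* (SSR) method divides the strength parameters by a factor $\lambda$ [9]. In both cases, the factor grows until the discrete problem loses solvability.

Sysala, Béreš, Bérešová, Haslinger, Kružík and Luber [1] developed a theory of these methods on a fixed mesh and connected them through *limit analysis* (LA). Among the difficulties outside their framework, they name the overestimation of FoS and its strong dependence on the mesh, above all for linear elements. In their 3D example with quadratic elements, refinement lowers FoS from $1.20$ to $1.10$.

The effect is usually attributed to locking by the flow rule, and it has been studied by counting constraints [13, 14]. Convergence of discrete limit loads is known for bounded yield sets, while cones are treated by truncation [10, 11]; see [5] for the classical theory. Duality results and computable majorants are available under an inf-sup condition on cones [12, 15]. To our knowledge, no a priori order of convergence has been proved for displacement elements and the Mohr–Coulomb (MC) model.

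This paper gives three results for the class of slopes specified in Section 2.

First, the computed LL and SSR factors converge to the exact ones for every degree $k\ge1$. Cohesion and friction may jump between layers (Theorem 3.1).

Second, for Lipschitz data, the discrete stability region in the $(\lambda,t)$-plane lies locally within $O(h^r)$ of the exact one (Theorem 4.4). For almost every load factor, this gives the error $O(h^r)$ for a finite positive FoS (Corollary 4.5).

Third, for the homogeneous infinite slope on a uniform family of meshes, FoS is overestimated by at least a constant times $h^{r'}$ (Theorem 5.1). The exponents are as follows.

| degree | $r$ in 2D | $r$ in 3D | $r'$ in 2D and 3D |
|---|---|---|---|
| $k=1$ | $1/2$ | $1/2$ | $1/2$ |
| $k=2$ | $2/3$ | $2/3$ | $2/3$ |
| $k=3$ | $3/4$ | $3/4$ | $6/7$ |
| $k\ge4$ | $2k/(2k+1)$ | $k/(k+1)$ | $2k/(2k+1)$ |

Thus the worst-case order is determined for triangles with 3, 6 and 15 nodes and for tetrahedra with 4 and 10 nodes. No degree attains first order in general.

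The main difficulty is that the MC yield set is unbounded. Discrete stresses are a priori bounded only in $L^1$, whereas the yield condition must be restored pointwise. We show that discrete MC stresses have a *doubling property* at a scale between $h$ and $1$. It makes the discretization error small relative to the local pressure, and a small change of the friction angle absorbs such an error.

Several ideas come from other fields. Balancing a smoothing length against $h$ is familiar from total variation problems [4, 18]. Our doubling lemma is a discrete relative of the doubling of adjoint solutions of elliptic equations [7]. The interpolation for $k\ge4$ adapts constructions for the Stokes problem [8, 17]. The lower bounds for $k\le2$ are related to the loss of approximation order on three-direction meshes [2, 3].

The paper proceeds as follows. Section 2 introduces the problem and the assumptions. Section 3 deals with convergence and Section 4 with error estimates. Section 5 derives the lower bounds on an example with a closed-form solution. Section 6 summarizes the results and their limitations.

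## 2. The slope problem and key assumptions

Let $d\in\{2,3\}$, where $d=2$ means plane strain. We write $x=(x',x_d)$ and denote the coordinate vectors by $\mathbf e_i$. Let $G\subset\mathbb R^{d-1}$ be an interval or a rectangle, and let $H\colon\overline G\to(0,\infty)$ be piecewise affine with Lipschitz constant $L$. The slope is
$$\Omega=\{x\mid x'\in G,\ 0<x_d<H(x')\}.$$

The space $V$ consists of the Lipschitz vector fields that vanish for $x_d=0$ and satisfy a lateral condition. This is either zero normal displacement on the vertical faces (rollers) or periodicity in $x'$. In the latter case, all data and meshes are periodic. We set
$$\varepsilon(v)=\tfrac12(\nabla v+\nabla v^\top),\qquad b(v)=\int_\Omega f\cdot v\,dx .$$

The first two assumptions below hold throughout. The third is used for error estimates.

- $(\mathcal H_1)$ *The meshes are conforming, simplicial and uniformly shape-regular, with element diameters at most $h$. The space $V_h\subset V$ consists of the piecewise polynomial fields of degree at most $k$.*
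- $(\mathcal H_2)$ *$f$ is bounded and measurable. The cohesion $c$ is measurable and the friction angle $\phi$ is continuous almost everywhere. Their values lie in compact subsets of $(0,\infty)$ and $(0,\pi/2)$, respectively.*
- $(\mathcal H_3)$ *$f$, $c$ and $\phi$ are Lipschitz continuous.*

For a symmetric matrix $A$, let $A_{\max}$ and $A_{\min}$ be its extreme eigenvalues and $|A|$ its Frobenius norm. For $\kappa>1$, define
$$\Phi_\kappa(A)=A_{\max}-\kappa A_{\min},\qquad \mathcal C_\kappa=\{A\mid\Phi_\kappa(A)\le0\}.$$
The closed convex cone $\mathcal C_\kappa$ increases with $\kappa$, and
$$|A|\le\operatorname{tr}A\le d\kappa A_{\min}\quad\text{for all }A\in\mathcal C_\kappa. \tag{2.1}$$

The SSR method replaces $c$ by $c/\lambda$ and $\phi$ by $\phi_\lambda$, where $\tan\phi_\lambda=\lambda^{-1}\tan\phi$. This leaves $a:=c\cot\phi$ unchanged. The reduced MC condition for a stress $\sigma$ reads
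$$A:=aI-\sigma\in\mathcal C_{\kappa_\lambda}\ \text{ a.e. in }\Omega,\qquad \kappa_\lambda=\frac{1+\sin\phi_\lambda}{1-\sin\phi_\lambda}. \tag{2.2}$$
Equilibrium with the load $tb$ means that
$$\int_\Omega\sigma:\varepsilon(v)\,dx=t\,b(v)\quad\text{for all }v\in V. \tag{2.3}$$

The *stability region* $\mathcal S$ is the set of pairs $(\lambda,t)\in(0,\infty)^2$ for which some $\sigma\in L^1$ satisfies (2.2) and (2.3). Replacing $V$ by $V_h$ defines $\mathcal S_h\supset\mathcal S$. Lowering $\lambda$ or $t$ preserves membership in both sets. In the spirit of [16], we define the SSR and LL factors by
$$\lambda^*(t)=\sup\{\lambda\mid(\lambda,t)\in\mathcal S\},\qquad \ell(\lambda)=\sup\{t\mid(\lambda,t)\in\mathcal S\},$$
with $\sup\emptyset=0$. The set $\mathcal S_h$ gives $\lambda_h^*\ge\lambda^*$ and $\ell_h\ge\ell$ in the same way.

**Remark 1.** (EP interpretation.) The discrete problem in [1] is the minimization of $\mathcal I_\lambda-tb$ over $V_h$, where $\mathcal I_\lambda$ is the EP energy. The stress of a minimizer shows that $(\lambda,t)\in\mathcal S_h$. The recession function of $\mathcal I_\lambda$ is the plastic dissipation
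$$\mathcal I_{\infty,\lambda}(v)=\begin{cases}\int_\Omega a\operatorname{div}v\,dx,&\text{if a.e. }B:\varepsilon(v)\ge0\text{ for all }B\in\mathcal C_{\kappa_\lambda},\\+\infty,&\text{otherwise.}\end{cases} \tag{2.4}$$
By convexity, a minimizer exists if
$$\mathcal I_{\infty,\lambda}(v)>t\,b(v)\quad\text{for all }v\in V_h\setminus\{0\}. \tag{2.5}$$
The dissipation is positive for $v\ne0$, and it is at least $t'b(v)$ if $(\lambda,t')\in\mathcal S_h$. Hence (2.5) holds for every $t<\ell_h(\lambda)$. It follows that $\ell_h$ is the limit load function of [1, Section 5.3]. The SSR factor of [1] for the load $tb$ lies between $\lambda_h^*(t+)$ and $\lambda_h^*(t)$.

It suffices to study periodic sides. Indeed, in the case of rollers, reflect the data and the mesh across the vertical faces. This gives a periodic problem whose symmetric test fields are exactly the reflected roller fields. A reflected stress is in periodic equilibrium, as one sees by symmetrizing the test field. Conversely, a periodic stress can be symmetrized, because the yield set is convex and isotropic. Thus $\mathcal S$ and $\mathcal S_h$ do not change. Under $(\mathcal H_3)$, the reflected data are Lipschitz, except that $f$ may jump across the reflection planes.

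From now on, $x'$ ranges over a flat torus, and fields from $V$ are extended by zero to $x_d<0$. The letter $C$ denotes positive constants that are independent of $h$ and locally uniform in $(\lambda,t)$. On every element $T$, the Lagrange interpolation $I_h$ satisfies
$$h^{-1}|v-I_hv|+|\nabla(v-I_hv)|\le Ch^j\sup_T|D^{j+1}v|,\qquad1\le j\le k. \tag{2.6}$$

**Lemma 2.1.** *If $\sigma_h$ satisfies (2.2), and (2.3) on $V_h$, then $\|\sigma_h\|_{L^1}\le C$.*

*Proof.* Testing with $x_d\mathbf e_d\in V_h$ gives $\int_\Omega A_{dd}=\int_\Omega a-tb(x_d\mathbf e_d)$. By (2.1), $|A|\le CA_{dd}$. ∎

We call $y\in\mathbb R^d$ an *admissible shift* if $y_d\ge L|y'|$ and $|y|\le1$. For such $y$ and $v\in V$, the field $v(\cdot-y)$ is defined on $\Omega$ and belongs to $V$.

**Lemma 2.2.** *Let $(\mathcal H_3)$ hold. For every admissible shift $y$ and every $v\in V$,*
$$|b(v)-b(v(\cdot-y))|\le C|y|\,\|\varepsilon(v)\|_{L^1}.$$

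*Proof.* Fix $d$ linearly independent vectors $\xi$ with $\xi_d>L|\xi'|$ and with no zero component. Along almost every line in the direction $\xi$,
$$\xi\cdot v(x)=\int_0^\infty\xi\cdot\varepsilon(v)(x-s\xi)\,\xi\,ds .$$
Let $\Sigma$ be the part in $\Omega$ of a plane $x_i=\text{const}$ or of a vertical translate of the ground surface. The rays starting on $\Sigma$ are uniformly transversal to it. They stay in $\Omega$ until they reach the bottom, and they cover each point a bounded number of times. Therefore
$$\int_\Sigma|v|\le C\|\varepsilon(v)\|_{L^1}.$$
Integrating over parallel surfaces gives $\|v\|_{L^1}\le C\|\varepsilon(v)\|_{L^1}$. It also bounds the integral of $|v|$ by $C|y|\|\varepsilon(v)\|_{L^1}$ on layers of width $C|y|$ along the ground and along the reflection planes.

With $F=f1_\Omega$, the difference to be estimated equals $\int_\Omega(F(x)-F(x+y))\cdot v(x)\,dx$. The first factor is bounded in these layers and is $O(|y|)$ elsewhere. ∎

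## 3. Convergence for layered soils

We use the following case of the theorem of De Philippis and Rindler [6, Theorem 1.1 and Remark 1.3]. *Let $\sigma$ be a $d\times d$ matrix-valued Radon measure on an open subset of $\mathbb R^d$ whose divergence is a measure. Then the matrix $d\sigma/d|\sigma|$ is singular almost everywhere with respect to the singular part of $|\sigma|$.*

**Theorem 3.1.** *Let $(\mathcal H_1)$ and $(\mathcal H_2)$ hold. Then, for all $t,\lambda>0$,*
$$\lambda_h^*(t)\to\lambda^*(t),\qquad\ell_h(\lambda)\to\ell(\lambda)\qquad\text{in }[0,+\infty]\text{ as }h\to0.$$

*Proof.* By monotonicity and the inclusion $\mathcal S\subset\mathcal S_h$, it suffices to show that a pair $(\lambda,t)$ belonging to $\mathcal S_h$ for a sequence $h\to0$ belongs to $\mathcal S$.

By Lemma 2.1, a subsequence of the corresponding stresses converges weakly* to a measure $\sigma$ on $\overline\Omega$. By (2.6), this measure satisfies (2.3) for smooth $v\in V$. The measure $A=aI\,dx-\sigma$ on $\overline\Omega$ has values in $\mathcal C_{\bar\kappa}$, where $\bar\kappa=\sup\kappa_\lambda$.

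Extend $\sigma$ by zero above the ground. In $\{x_d>0\}$, we have $\operatorname{div}\sigma=-tf1_\Omega$. By (2.1), every nonzero matrix in $\mathcal C_{\bar\kappa}$ is invertible. The quoted theorem therefore shows that $\sigma$ has no singular part in $\{x_d>0\}$.

Next, test with $s\tanh(x_d/s)\,\mathbf e_d$ and let $s\to0$. This shows that $A_{dd}$ gives no mass to the bottom. By (2.1), neither does $|A|$. Thus $\sigma\in L^1(\Omega)$.

In every ball contained in $\Omega$, the values of $A$ lie almost everywhere in the cone given by the supremum of $\kappa_\lambda$ over that ball. Hence (2.2) holds at each Lebesgue point of $A$ where $\phi$ is continuous.

Finally, mollify an arbitrary $v\in V$ with kernels supported on small admissible shifts. We obtain smooth fields in $V$ whose gradients converge boundedly and, along a subsequence, almost everywhere. So (2.3) holds on all of $V$. ∎

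## 4. Error estimates

In this section, $(\mathcal H_3)$ holds. We distinguish the *high-order case*, where $d=2$ and $k\ge4$, from the *basic case*, which covers all other $d$ and $k$. Set
$$r=\begin{cases}k/(k+1)&\text{in the basic case},\\2k/(2k+1)&\text{in the high-order case},\end{cases}\qquad\delta=h^r,\qquad\theta=h/\delta. \tag{4.1}$$
Thus $\delta=\theta^k$ or $\delta=\theta^{2k}$, respectively. We assume that $h$ is small.

Fix $(\lambda,t)\in\mathcal S_h$ with a corresponding stress $\sigma_h$, and write $\kappa=\kappa_\lambda$. Extend $\sigma_h$ by zero outside $\Omega$, and extend $a$ to a Lipschitz function with the same bounds. Then
$$A=aI-\sigma_h,\qquad p=\operatorname{tr}A\ge0$$
are defined everywhere, and $\int_\Omega p\le C$ by Lemma 2.1. We shall average $\sigma_h$ over balls of radius $\delta$ and then restore equilibrium.

### 4.1. Doubling property of discrete stresses

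Let $q(z)=\max\{1-|z|^2,0\}$. For $y\in\Omega$, define
$$z=\frac{x-y}{\delta}-(L+2)\mathbf e_d,\qquad\omega_j(x,y)=\delta^{-d}q(z)^j,\qquad M_j(y)=\int\omega_j(x,y)\,p(x)\,dx .$$
On the support of $\omega_j$, the vector $x-y$ is an admissible shift and $x_d-y_d\ge\delta$. Put $j_0=k(2d+1)$ and $m=j_0+2k$. We shall use two simple facts:
$$q(z)\text{ varies by at most }2\theta\text{ on an element},\qquad\delta^{-d}\theta^j\le\theta^k\ \text{ for }j\ge j_0. \tag{4.2}$$

**Lemma 4.1.** *For $j_0\le j\le m$ and all $y\in\Omega$, we have $M_j(y)\le C\,(M_m(y)+\theta^k)$.*

*Proof.* Let $j_0\le j<m$ and $\zeta(x)=\delta\,\omega_{j+1}(x,y)\,z$. This field is of class $C^{k+1}$, vanishes on the bottom, and satisfies
$$\varepsilon(\zeta)=\omega_{j+1}I-2(j+1)\,\omega_j\,z\otimes z .$$
Discrete equilibrium, tested with $I_h\zeta$, gives
$$\int A:\varepsilon(\zeta)=-\int\nabla a\cdot\zeta-tb(I_h\zeta)-\int_\Omega a\operatorname{div}(\zeta-I_h\zeta)+\int_\Omega A:\varepsilon(\zeta-I_h\zeta).$$
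All integrands are supported in a ball of radius $2\delta$. The first two terms on the right are $O(\delta)$, and the third is $O(\theta^k)$ by (2.6).

For the last term, note that $|D^2\zeta|\le C\delta^{-d-1}q^{j-1}$. The first-order estimate in (2.6), together with (4.2) and Young's inequality, yields
$$|\varepsilon(\zeta-I_h\zeta)|\le C\delta^{-d}\theta\,(q+2\theta)^{j-1}\le\alpha\,\omega_j+C_\alpha\theta^k$$
for any $\alpha>0$. Since $|A|\le p$ and $\int_\Omega p\le C$, we obtain
$$2(j+1)\int\omega_j\,Az\cdot z\le M_{j+1}+\alpha M_j+C_\alpha\theta^k .$$
By (2.1) and the identity $\omega_j|z|^2=\omega_j-\omega_{j+1}$, the left side is at least $C^{-1}(M_j-M_{j+1})$. A small fixed $\alpha$ gives $M_j\le C(M_{j+1}+\theta^k)$. Iteration completes the proof. ∎

### 4.2. Auxiliary results on the yield cone and interpolation

The next lemma converts a relative violation of the yield condition into a change of the parameters.

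**Lemma 4.2.** *Let $\kappa$ range over a compact subset of $(1,\infty)$, and let $\alpha>0$ be sufficiently small. If $\Phi_\kappa(B)\le\alpha(1+|B|)$, then*
$$B+sI\in\mathcal C_{\kappa(1+2d\alpha)}\quad\text{for all }s\ge2\alpha/(\kappa-1).$$

*Proof.* We have $\Phi_\kappa(B+sI)=\Phi_\kappa(B)-(\kappa-1)s$. Hence $B+s_0I\in\mathcal C_\kappa$ for $s_0=\alpha(1+|B|)/(\kappa-1)$. By (2.1),
$$|B|\le d\kappa B_{\min}+C\alpha(1+|B|). \tag{4.3}$$
For small $\alpha$, this gives $1+|B|\le2+2d\kappa B_{\min}$. Inserting it into the hypothesis yields $\Phi_{\kappa(1+2d\alpha)}(B)\le2\alpha$, and the claim follows. ∎

In the high-order case, the interpolation is adapted to a stress direction on each element.

**Lemma 4.3.** *Let $d=2$ and $k\ge4$. For each element $T$, let $Z_T$ be a symmetric matrix with $|Z_T|+|Z_T^{-1}|\le C$. There is an elementwise defined linear operator $\Pi$ from $C^{k+1}$ fields to continuous piecewise polynomial fields of degree at most $k$ with the following properties. It satisfies (2.6) with $j=k$, and the error $E=\varepsilon(\Pi v-v)$ satisfies*
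$$\int_TE=0,\qquad\sup_T|Z_T:E|\le Ch^k\sup_T\big|D^k\big(Z_T:\varepsilon(v)\big)\big|. \tag{4.4}$$

*Proof.* Let $\Pi_0$ be the componentwise Hermite interpolation of degree $k$. It matches values and gradients at the vertices, edge moments up to degree $k-4$, and interior moments up to degree $k-3$. Its values are continuous, and it satisfies (2.6) with $j=k$. The gradient of $v-\Pi_0v$ vanishes at the vertices. It also has zero mean on $T$, because the edge means of $v-\Pi_0v$ vanish.

Let $P_k$ denote the polynomials of degree at most $k$. The divergence maps the fields in $P_k^2$ that vanish on $\partial T$ onto the polynomials in $P_{k-1}$ that have zero mean and vanish at the vertices [17]. Indeed, the first space has dimension $(k-1)(k-2)$. The kernel consists of the curls of polynomials in $P_{k+1}$ divisible by the squared cubic bubble, so it has dimension $(k-3)(k-4)/2$. The difference is $k(k+1)/2-4$, which is the dimension of the second space.

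Fix on the reference triangle a bounded projection $Q$ from continuous functions onto $P_{k-1}$ that preserves the vertex values and the mean. Transfer it affinely to $T$. By the preceding paragraph and scaling, there is $\psi\in P_k^2$, linear in $v$ and zero on $\partial T$, such that
$$\operatorname{div}\psi=Q\operatorname{div}\big(Z_T(v-\Pi_0v)\big),\qquad\sup_T|\nabla\psi|\le C\sup_T|\nabla(v-\Pi_0v)| .$$
Set $\Pi v=\Pi_0v+Z_T^{-1}\psi$ on $T$. This preserves continuity, the error bound, and the zero mean of $E$. Since $Z_T:\varepsilon(w)=\operatorname{div}(Z_Tw)$ for every field $w$, we have
$$Z_T:\varepsilon(\Pi v)=Q\big(Z_T:\varepsilon(v)\big).$$
Taylor's formula now gives the second part of (4.4). ∎

### 4.3. The main result

**Theorem 4.4.** *Let $(\mathcal H_1)$–$(\mathcal H_3)$ hold, let $r$ be given by (4.1), and let $\mathcal Q\subset(0,\infty)^2$ be compact. There exist $C,h_0>0$ such that, for $h\le h_0$,*
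$$(\lambda,t)\in\mathcal S_h\cap\mathcal Q\quad\Longrightarrow\quad(\lambda-Ch^r,\ t-Ch^r)\in\mathcal S .$$
*Moreover, the stress corresponding to the latter pair can be chosen bounded.*

*Proof.* **Step 1: averaging.** Let $\rho=\omega_m/\int q^m\,dz$. For $y\in\Omega$, put
$$\bar\sigma(y)=\int\rho(x,y)\,\sigma_h(x)\,dx,$$
and define $\bar A$ and $\bar p=\operatorname{tr}\bar A$ in the same way. These functions are bounded for each $h$. By $(\mathcal H_3)$ and convexity of the cones,
$$aI-\bar\sigma=\bar A+O(\delta),\qquad\bar A\in\mathcal C_{\kappa+C\delta}. \tag{4.5}$$

We estimate the equilibrium residual
$$\mathcal R(v)=tb(v)-\int_\Omega\bar\sigma:\varepsilon\,dy,\qquad v\in V,\quad\varepsilon=\varepsilon(v).$$
The field $v_\delta(x)=\int_\Omega\rho(x,y)v(y)\,dy$ is an average of translates of $v$ by admissible shifts of length $O(\delta)$. It is of class $C^{k+1}$ and vanishes for $x_d\le\delta$. In $\Omega$, it satisfies
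$$\varepsilon(v_\delta)(x)=\int_\Omega\rho(x,y)\,\varepsilon(y)\,dy .$$
Let $W_T(y)=\sup_{x\in T}\omega_{m-k}(x,y)$. Differentiating the kernel, we obtain for every constant matrix $Z$
$$h^k\sup_T\big|D^k\big(Z:\varepsilon(v_\delta)\big)\big|\le C\theta^k\int_\Omega W_T\,|Z:\varepsilon|\,dy . \tag{4.6}$$
By (4.2), $W_T(y)\le C(\omega_{m-k}(x,y)+\theta^k)$ for all $x\in T$. Together with Lemmas 2.1 and 4.1, this gives
$$\sum_T|T|\,W_T\le C,\qquad\sum_TW_T\int_Tp\le C(\bar p+\theta^k). \tag{4.7}$$

In the basic case, let $\Pi=I_h$. In the high-order case, let $\Pi$ be the operator of Lemma 4.3 with
$$Z_T=\int_TA\Big/\int_Tp .$$
Here and below, such a quotient is taken to be $I/2$ if its denominator vanishes. By (2.1), these matrices satisfy the hypothesis of the lemma.

In both cases, $\Pi v_\delta\in V_h$. Put $E=\varepsilon(\Pi v_\delta-v_\delta)$. Second derivatives of a vector field are linear combinations of first derivatives of its strain. Hence (4.6) implies that, on $T$,
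$$h^{-1}|\Pi v_\delta-v_\delta|+|E|\le C\theta^k\int_\Omega W_T\,|\varepsilon|\,dy . \tag{4.8}$$
Fubini's theorem and discrete equilibrium give
$$\mathcal R(v)=tb(v-v_\delta)+tb(v_\delta-\Pi v_\delta)+\int_\Omega\sigma_h:E .$$
By Lemma 2.2, (4.7) and (4.8),
$$|\mathcal R(v)|\le C\delta\|\varepsilon\|_{L^1}+\sum_T\Big|\int_T\sigma_h:E\Big| . \tag{4.9}$$

In the next two steps, we construct a bounded stress $\sigma$ that satisfies (2.3) and for which $B=aI-\sigma$ obeys
$$\Phi_\kappa(B)\le C\delta(1+\bar p),\qquad|B-\bar A|\le C\theta^k(1+\bar p). \tag{4.10}$$

**Step 2: the basic case.** We have $|\sigma_h|\le C(1+p)$ and $\theta^k=\delta$. Thus (4.7)–(4.9) yield
$$|\mathcal R(v)|\le C\delta\int_\Omega(1+\bar p)\,|\varepsilon|\,dy .$$
By the Hahn–Banach theorem in a weighted $L^1$ space, $\mathcal R(v)=\int_\Omega\tau:\varepsilon(v)$ for a symmetric field $\tau$ with $|\tau|\le C\delta(1+\bar p)$. Then $\sigma=\bar\sigma+\tau$ satisfies (2.3), and (4.10) follows from (4.5).

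**Step 3: the high-order case.** Now $\theta^k=\sqrt\delta$, so the preceding bound is too weak. We split the residual into a harmless multiple of $\bar A$ and a part controlled by the variance of the stress direction. Define
$$\hat A(x)=\frac{A(x)}{p(x)},\qquad Z(y)=\frac{\bar A(y)}{\bar p(y)},\qquad\mathcal V(y)=\int\rho(x,y)\,p(x)\,|\hat A(x)-Z(y)|^2\,dx .$$

On $T$, write
$$\sigma_h:E=a\operatorname{tr}E-p\,Z_T:E-(A-pZ_T):E .$$
Since $\int_TE=0$, the integral of the first term is at most $Ch\int_T|E|$ in absolute value. To the second term we apply (4.4) and (4.6), and to the third we apply (4.8). For each $y$, we then replace $Z_T$ by $Z(y)$, using
$$|Z_T-Z(y)|\int_Tp\le\int_T|A-pZ(y)|\,dx .$$
The result is
$$\Big|\int_T\sigma_h:E\Big|\le C\theta^k\int_\Omega W_T\Big[h|T|\,|\varepsilon|+|Z:\varepsilon|\int_Tp\,dx+|\varepsilon|\int_Tp\,|\hat A-Z(y)|\,dx\Big]dy .$$

We have $|\hat A-Z|\le2$ and $\omega_{m-k}^2=\omega_{m-2k}\,\omega_m$. The Cauchy–Schwarz inequality and Lemma 4.1 therefore give
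$$\sum_TW_T\int_Tp\,|\hat A-Z(y)|\,dx\le C\sqrt{M_{m-2k}\mathcal V}+C\theta^k\le C\sqrt{(1+\bar p)\mathcal V}+C\theta^k .$$
Combining this with (4.7) and (4.9), we obtain
$$|\mathcal R(v)|\le C\int_\Omega\Big[\theta^k|\bar A:\varepsilon|+\Big(\delta+\sqrt{\delta(1+\bar p)\mathcal V}\Big)|\varepsilon|\Big]dy .$$
Apply the Hahn–Banach theorem to the space of pairs $(\bar A:\varepsilon(v),\varepsilon(v))$. It gives $\mathcal R(v)=\int_\Omega(\chi\bar A+\tau):\varepsilon(v)$, where the scalar field $\chi$ and the symmetric field $\tau$ satisfy
$$|\chi|\le C\theta^k\le\tfrac12,\qquad|\tau|\le C\delta+C\sqrt{\delta(1+\bar p)\mathcal V}.$$
Thus $\sigma=\bar\sigma+\chi\bar A+\tau$ satisfies (2.3), and $B=(1-\chi)\bar A-\tau+O(\delta)$.

It remains to show that the variance moves $\bar A$ into the interior of the cone. Let $A^D$ denote the deviator of $A$. For $d=2$,
$$\Phi_\kappa(A)=\frac{\kappa+1}{\sqrt2}\big(|A^D|-\varrho\operatorname{tr}A\big),\qquad\varrho=\frac{\kappa-1}{\sqrt2(\kappa+1)} .$$
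On the support of $\rho(\cdot,y)$, we have $|\hat A^D|\le\varrho_+:=\varrho(y)+C\delta\le1$. The matrix $Z$ is the mean of $\hat A$ with the weight $\rho p$, and $\hat A-Z$ is traceless. Hence
$$\bar p\,|Z^D|^2+\mathcal V=\int\rho\,p\,|\hat A^D|^2\,dx\le\bar p\,\varrho_+^2 .$$
It follows that $\mathcal V\le\bar p$ and $\mathcal V\le2\bar p\,(\varrho_+-|Z^D|)$. The latter inequality gives $\Phi_\kappa(\bar A)\le C\delta\bar p-\mathcal V/2$. Since $\Phi_\kappa$ is Lipschitz and positively homogeneous,
$$\Phi_\kappa(B)\le C\delta(1+\bar p)-\tfrac14\mathcal V+C\sqrt{\delta(1+\bar p)\mathcal V}\le C\delta(1+\bar p).$$
The second part of (4.10) follows from $\mathcal V\le\bar p$.

**Step 4: restoring the yield condition.** For small $h$, (4.10) gives $1+\bar p\le C(1+|B|)$, and so $\Phi_\kappa(B)\le C\delta(1+|B|)$. Recall that $a$ is bounded away from zero. By Lemma 4.2, a suitable constant $s=C\delta$ satisfies
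$$aI-\frac{\sigma}{1+s}=\frac{B+saI}{1+s}\in\mathcal C_{\kappa+C\delta}\quad\text{a.e. in }\Omega .$$
The derivative of $\kappa_\lambda$ with respect to $\lambda$ is negative and locally bounded away from zero. Therefore $\kappa+C\delta\le\kappa_{\lambda-C'\delta}$ for a suitable $C'$. The bounded stress $\sigma/(1+s)$ shows that $(\lambda-C'\delta,\ t/(1+s))\in\mathcal S$. ∎

**Corollary 4.5.** *Let $(\mathcal H_1)$–$(\mathcal H_3)$ hold and $0<\lambda^*(t)<+\infty$. Then, for small $h$,*
$$\lambda^*(t)\le\lambda_h^*(t)\le\lambda^*(t-Ch^r)+Ch^r .$$
*If the left difference quotients of $\lambda^*$ are bounded near $t$, which holds for almost every such $t$, then*
$$0\le\lambda_h^*(t)-\lambda^*(t)\le C_t\,h^r .$$
*The same statements hold for $\ell_h(\lambda)$ and $\ell(\lambda)$, with the roles of $t$ and $\lambda$ interchanged.*

*Proof.* By Theorem 3.1, the pairs $(\lambda_h^*(t)-h,\,t)\in\mathcal S_h$ stay in a compact subset of $(0,\infty)^2$ for small $h$. Theorem 4.4 applied to them gives the first estimate, which implies the second. A finite monotone function is differentiable almost everywhere. The argument for $\ell$ is identical. ∎

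**Remark 2.** (EP interpretation.) The computed FoS exceeds by at most $Ch^r$ the true FoS of the same slope under a load smaller by $O(h^r)$. The change of the load is needed only near the apex of the MC cone.

Indeed, suppose that $p$ has a positive lower bound independent of $h$. This holds, for example, if the computed mean stress is nowhere tensile. Then (4.10) and (4.3) bound $B_{\min}$ from below, and Step 4 works with $s=0$. In this situation, $(\lambda-Ch^r,t)\in\mathcal S$ with no exception on $t$.

## 5. Lower bounds on an example with a closed-form solution

Consider the *infinite slope*. Here $G=(0,2)^{d-1}$ with periodic sides, $H=1$, the parameters $c$ and $\phi$ are constant, and
$$f=\gamma\,(\sin\beta\,\mathbf e_1-\cos\beta\,\mathbf e_d),\qquad\gamma>0,\quad0<\beta\le\pi/4 .$$

In this section, $h=1/N$ denotes the mesh step, and the element diameters are comparable to $h$. In the $(x_1,x_d)$-plane, take the *diamonds*
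$$|x_1-ih|+|x_d-jh|\le h,\qquad i+j\text{ even}.$$
Cut each of them along its vertical diagonal, and intersect the pieces with the strip $0\le x_d\le1$. The diamonds with a fixed $j$ form the *row* $j$.

For $d=3$, extrude this mesh in the direction $x_2$ with step $h$. Split each prism into three tetrahedra by the usual rule based on an ordering of the vertices. We order them by height and break ties by the parity of $i$. The meshes are invariant under the shift $2h\mathbf e_1$ and, for $d=3$, under the shift $h\mathbf e_2$.

**Theorem 5.1.** *For the infinite slope,*
$$\lambda^*(t)=\frac{c}{t\gamma\sin\beta}+\frac{\tan\phi}{\tan\beta}. \tag{5.1}$$
*On the meshes above, for $d\in\{2,3\}$, every $t>0$ and small $h$,*
$$\lambda_h^*(t)-\lambda^*(t)\ge C^{-1}h^{r'},\qquad r'=\begin{cases}k/(k+1),&k=1,2,\\2k/(2k+1),&k\ge3.\end{cases}$$
*Consequently, the error has exactly the order $h^r$ if $k\le2$, or if $d=2$ and $k\ge4$.*

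*Proof.* We absorb $t$ into $\gamma$, so that $t=1$.

**Step 1: the exact solution.** Formula (5.1) is classical, but we need its stress field. Denote the right side of (5.1) by $\lambda_*$, and set
$$p_0=a+\gamma\cos\beta,\qquad\mu=\frac{\tan\phi}{\lambda_*}=\frac{\gamma\sin\beta}{p_0}\in(0,1),\qquad\nu=\mathbf e_d-\mu\mathbf e_1,$$
$$A^*=p_0\big[(1+\mu^2)\,\mathbf e_1\otimes\mathbf e_1+\nu\otimes\nu\big].$$
The in-plane eigenvalues of $A^*$ are $p_0\sqrt{1+\mu^2}\,\big(\sqrt{1+\mu^2}\pm\mu\big)$, and their ratio is $\kappa_{\lambda_*}$. For $d=3$, we add $p_0(1+\mu^2)\,\mathbf e_2\otimes\mathbf e_2$ to $A^*$. The new eigenvalue lies strictly between the other two.

The stress $\sigma^*=(1-x_d)(aI-A^*)$ satisfies (2.3), and
$$aI-\sigma^*=(1-x_d)A^*+ax_dI\in\mathcal C_{\kappa_{\lambda_*}} .$$
Conversely, let a stress satisfy (2.2) and (2.3) for some $\lambda$. By equilibrium, the horizontal mean of $A\mathbf e_d$ tends to $A^*\mathbf e_d=p_0\nu$ as $x_d\to0$. Matrices in $\mathcal C_{\kappa_\lambda}$ obey Coulomb's inequality $|A_{1d}|\le A_{dd}\tan\phi_\lambda$. Hence $\mu\le\tan\phi_\lambda$, that is, $\lambda\le\lambda_*$. This proves (5.1).

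Now let $\lambda=\lambda_*+\eta$ with $h\le\eta\le\eta_0$, where $\eta_0$ is a small constant. We show that the failure of (2.5) forces $\eta\ge C^{-1}h^{r'}$. Since $r'<1$, this proves the lower bound by Remark 1.

**Step 2: the shape of a discrete mechanism.** Let $v\in V_h\setminus\{0\}$ violate (2.5), and write $\varepsilon=\varepsilon(v)$. The matrix $I$ is interior to $\mathcal C_{\kappa_\lambda}$, so (2.4) gives $|\varepsilon|\le C\operatorname{tr}\varepsilon$. Normalize $v$ by $\int_\Omega\operatorname{tr}\varepsilon=1$. Then $b(v)\ge a$. Averaging over the shifts of the mesh preserves these properties and the constraint in (2.4). We may thus assume that $v$ is invariant under the shifts.

If $B\in\mathcal C_{\kappa_{\lambda_*}}$ and $|B|\le2|A^*|$, then $B+C_0\eta I\in\mathcal C_{\kappa_\lambda}$ for a constant $C_0$. Therefore
$$B:\varepsilon+C_0\eta\operatorname{tr}\varepsilon\ge0 . \tag{5.2}$$
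Let $g$ be the left side of (5.2) for $B=A^*$, so that $0\le g\le C\operatorname{tr}\varepsilon$. From $\int_\Omega\sigma^*:\varepsilon=b(v)\ge a$, we get
$$\int_\Omega\big[(1-x_d)g+ax_d\operatorname{tr}\varepsilon\big]\le C_0\eta,\qquad\text{and so}\qquad\int_\Omega\big(g+x_d|\varepsilon|\big)\le C\eta . \tag{5.3}$$

Next, rotate $A^*$ in the $(x_1,x_d)$-plane. The derivative with respect to the angle is
$$B^*=2p_0\mu\big[(1+\mu^2)\,\mathbf e_1\otimes\mathbf e_1-\nu\otimes\nu\big].$$
Using the rotations by $\pm\sqrt\eta$ in (5.2) gives
$$\sqrt\eta\,|B^*:\varepsilon|\le g+C\eta|\varepsilon| .$$
For $d=3$, the choice $B=A^*\pm s\,\mathbf e_2\otimes\mathbf e_2$ with a small fixed $s$ also gives $|\varepsilon_{22}|\le Cg$.

Introduce the components $u=v\cdot\nu$ and $w=(1+\mu^2)v_1-\mu u$. The in-plane part of $A^*:\varepsilon$ equals $p_0(\partial_1w+\partial_du)$. Moreover, $\nu\otimes\nu$ is a linear combination of $B^*$ and the in-plane part of $A^*$. Thus
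$$\|\partial_1w+\partial_du\|_{L^1}+\|x_d\,\varepsilon\|_{L^1}\le C\eta,\qquad\|\nu\cdot\nabla u\|_{L^1}\le C\sqrt\eta . \tag{5.4}$$
By the normalization, $v_d$ has the mean $1/|G|$ on the top surface.

For $d=3$, we now restrict $(v_1,v_3)$ to the plane $x_2=0$. The functions in (5.4) are piecewise polynomial and $h$-periodic in $x_2$. By the inverse trace inequality, (5.4) also holds on this plane.

To keep the normalization, consider the tetrahedra over the two uppermost rows. A shift-invariant finite element field with zero strain there is a periodic rigid motion, hence a constant. Equivalence of norms and scaling bound the oscillation of $v$ on this layer by $C$ times the integral of $|\varepsilon|$ over it. This integral is $O(\eta)$ by (5.3).

From now on, we therefore work in the plane for both values of $d$. We have (5.4), and the mean of $v_d$ on the top line is at least $C^{-1}$.

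**Step 3: reduction to one variable.** Suppose that a continuous periodic piecewise polynomial on two consecutive rows has zero derivative along $\nu$. On each triangle, it is a polynomial in $x_1+\mu x_d$. No edge is parallel to $\nu$, because $0<\mu<1$. So the polynomials on neighboring triangles coincide, and periodicity makes the function constant.

Equivalence of seminorms on a period cell, followed by summation, gives $\|\nabla u\|_{L^1}\le C\|\nu\cdot\nabla u\|_{L^1}$. With (5.4), this yields
$$\|\nabla u\|_{L^1}+\|\partial_1w\|_{L^1}\le C\sqrt\eta . \tag{5.5}$$

Let a bar denote the mean over $x_1$. Since $u$ vanishes on the bottom, $|\bar u(1)|\le C\sqrt\eta$. From $v_1=(v_d-u)/\mu$, we get $\bar w(1)\ge C^{-1}$ for small $\eta_0$. By periodicity, $\bar v_1'=2\bar\varepsilon_{1d}$ and $\bar v_d'=\bar\varepsilon_{dd}$. Hence
$$\|\bar w-\bar w(1)\|_{L^1(0,1)}\le\int_0^1x_d\,|\bar w'|\,dx_d\le C\eta .$$

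For a diamond centered at $(ih,jh)$, and for $\xi\ge0$ with $\xi+|s|\le h$, put
$$F_j(\xi,s)=\tfrac12\big[w(ih+\xi,\,jh+s)+w(ih-\xi,\,jh+s)\big].$$
This is a polynomial of degree at most $k$ that does not depend on $i$. Define
$$U(jh+s)=F_j(h-|s|,\,s).$$
Thus $U$ is the mean of the values of $w$ on the two families of oblique edges at a given height. In particular, the definitions from consecutive rows agree.

The function $U$ is continuous and piecewise polynomial on $[0,1]$, with knots $jh$ and $U(0)=0$. Since $w$ has period $2h$, we have $\|U-\bar w\|_{L^1}\le Ch\|\partial_1w\|_{L^1}\le C\eta$. Therefore $Y=U-\bar w(1)$ satisfies
$$|Y(0)|\ge C^{-1},\qquad\|Y\|_{L^1(0,1)}\le C\eta . \tag{5.6}$$

**Step 4: the profile cannot change quickly.** For $1\le n\le k$, let $J_n$ be the sum of the absolute jumps of $U^{(n)}$ at the interior knots. The jump at $jh$ equals
$$\big[(\partial_s-\partial_\xi)^n-(\partial_s+\partial_\xi)^n\big]F_j(h,0). \tag{5.7}$$
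Every term contains $\partial_\xi$, and each row consists of $1/h$ diamonds. By an inverse inequality, the jump is at most $Ch^{-n}$ times the $L^1$ norm of $\partial_1w$ over the row $j$. So (5.5) gives
$$J_n\le Ch^{-n}\sqrt\eta . \tag{5.8}$$

For $n=k\le2$, a stronger bound holds. The expression (5.7) is then the constant $-2k\,\partial_s^{k-1}\partial_\xi F_j$, which can be evaluated at $\xi=0$. There, $2\partial_\xi F_j$ is the jump of $\partial_1w$ across the vertical diagonal. The tangential derivative $\partial_du$ is continuous across this edge, so the same quantity is the jump of $\partial_1w+\partial_du$. An inverse inequality and (5.4) yield
$$J_k\le Ch^{-k}\eta\qquad\text{for }k=1,2 . \tag{5.9}$$

Let $Y_0$ be the polynomial that equals $Y$ on $[0,h]$, and let $0<\Lambda\le1$. Expanding $Y$ in truncated powers gives $|Y-Y_0|\le\sum_n\Lambda^nJ_n$ on $[0,\Lambda]$. Hence
$$|Y(0)|\le\frac C\Lambda\|Y_0\|_{L^1(0,\Lambda)}\le\frac{C\eta}\Lambda+C\sum_{n=1}^k\Lambda^nJ_n .$$
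Take for $\Lambda$ a large fixed multiple of $\eta$, decreasing $\eta_0$ if necessary. By (5.6),
$$1\le C\sum_{n=1}^k\eta^nJ_n .$$
We now insert (5.8) and (5.9):

- For $k=1$, we get $1\le C\eta^2/h$.
- For $k=2$, we get $1\le C(\eta^{3/2}/h+\eta^3/h^2)$.
- For $k\ge3$, using $\eta\ge h$, we get $1\le C\eta^{k+1/2}/h^k$.

In each case, $\eta\ge C^{-1}h^{r'}$. The last claim of the theorem follows from Corollary 4.5, because the function (5.1) is smooth. ∎

**Remark 3.** (EP interpretation.) The exact failure is a slip along the bottom. An excess $\eta$ in the reduction factor confines a discrete mechanism to a band of width $O(\eta)$. The flow rule prevents the mesh from representing a band much thinner than $h^{r'}$. For linear and quadratic elements, the additional restriction (5.9) expresses locking. It lowers the order but does not prevent convergence.

The proof verifies (2.5). Hence the lower bound also applies when FoS is defined by solvability of the discrete system, as in [1].

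## 6. Conclusion

We have related the finite element safety factors of [1] to those of the continuous slope. For the class of problems from Section 2, the findings are the following.

1. The LL and SSR factors converge for Lagrange elements of every degree, also in layered soils.
2. For Lipschitz data, the worst-case order is exactly $1/2$ for linear and $2/3$ for quadratic elements, in 2D and 3D. In 2D, it is exactly $2k/(2k+1)$ for $k\ge4$, which is $8/9$ for the 15-node triangle. These orders hold for the stability region, and for a finite positive FoS at almost every load factor.
3. An extrapolation that assumes an error linear in $h$ has the wrong asymptotic form already for the infinite slope, on the meshes of Section 5.

Several questions remain open. Our bounds do not meet for $k=3$ in 2D or for $k\ge3$ in 3D. We do not know whether exceptional load factors in Corollary 4.5 occur for homogeneous slopes under gravity. For discontinuous strength parameters, we have proved convergence but no order. Surface loads, vertical cuts, nonrectangular plans, numerical quadrature, zero cohesion or friction, and nonassociated flow rules are not covered.
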